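# Distribution-Free Tracking of Martingale Drift Is Governed by a Factorization Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Zhou proposed DFOP, a one-pass least squares method with exponential forgetting, for linear concepts with martingale drift. This paper determines how far its prediction error can be improved. Suppose the features are bounded in one norm on $\mathbb R^d$, the drift is bounded in mean square in another, and the noise variance is at most $\sigma^2$. Let $g$ be the Hilbert space factorization norm of this pair of norms. We prove that the long-run minimax excess squared error lies between $\max\{\sigma g-g^2/2,\ g^2/2\}$ and $\sigma g+g^2$. For classification with margin $\rho$ and observed thresholds, the long-run minimax mistake rate is of order $\min\{1,g^2/\rho^2\}$. In Euclidean geometry, least squares with any predetermined discounts loses a factor of at least $\sqrt d$ in the worst case. Under excitation and bounded fourth moments, a one-pass learner with $O(d^2)$ state attains the regression upper bound in the long run, without knowing the drift norm or the noise level.

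**Keywords:** data stream, concept drift, minimax lower bound, Banach–Mazur distance

## 1 Introduction

A learner on a data stream must follow a moving concept while keeping only a small summary of the past. Zhao and Zhou [ZZ17] address this task with DFOP, which is recursive least squares with a forgetting factor $\mu$. It stores $O(d^2)$ numbers and uses no model of the change. When the concept is a martingale, they bound its parameter error by a multiple of $K(\mu^{1/2}+\mu^{-1/2})$, up to logarithms and a transient. Here $K$ bounds the inverse of the discounted Gram matrix.

Some dependence on the features is unavoidable for parameter error, because a direction that is never observed cannot be estimated. Prediction error has no such obstacle, so we use it to ask what the best distribution-free guarantee is.

The proof in [ZZ17] suggests that the answer is geometric. It rests on a martingale inequality for smooth normed spaces [JN08], applied once to the drift and once to the noise-weighted features. The drift lies in the space of concepts, and the features lie in its dual. By Kwapień's theorem [Kwa72], both spaces can be 2-smooth only if they are isomorphic to Hilbert space. One might hope that another algorithm escapes this restriction, as Winnow and mirror descent do for fixed concepts.

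We show that none does. Our results are the following.

1. For every pair of feature and drift norms, one number $g$ determines the long-run minimax error within a factor of 4. The error is $(1+o(1))\sigma g$ as $g/\sigma\to0$, uniformly over norms and dimensions (Theorem 1). For dual norms, $g$ is the size of the drift times the Banach–Mazur distance to Euclidean space.
2. The same number determines the long-run mistake rate for margin classification with observed thresholds (Theorem 2). Classification is studied only empirically in [ZZ17].
3. In the worst case, DFOP does no better than if $g$ took the largest value allowed by John's theorem (Theorem 3).
4. Under excitation and bounded fourth moments, this loss can be removed with $O(d^2)$ state and no knowledge of the drift (Theorem 4).

Sections 2 and 3 give the background and the model. Section 4 states the results, and Section 5 evaluates them for specific norms. The proofs are in the Appendix.

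## 2 Related Work

**Stochastic Tracking.** Forgetting-factor least squares and least mean squares (LMS) have a classical theory [GLP93, GL95], recently extended to momentum [JZG26]. For a fixed feature covariance $\Sigma$ and drift covariance $Q$, the optimal error in the slow-drift limit is $\sigma\operatorname{tr}\big[(\Sigma^{1/2}Q\Sigma^{1/2})^{1/2}\big]$ [BMP90, LG90]. Lower bounds for prescribed drift statistics appear in [RM99].

This is the closest earlier work. Together with the trace-norm formula for the factorization norm [LSS08], it suggests our leading term. It does not give our bounds, for three reasons. The slow-drift expansion has a remainder that depends on dimension and conditioning. It excludes noiseless labels. Finally, a Gaussian vector with covariance $Q$ may be far too large in the drift norm. Our lower bound uses random rank-one drift and a truncated potential for the posterior covariance.

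**Deterministic Drift.** Tracking bounds in terms of the comparator's path are known for gradient, $p$-norm and Perceptron updates [HW01, KWH06, CCG07]. Recent work gives matching rates for discounted regression [JC24] and for a scalar model with bounded squared variation [Kho26]. For drift of bounded Euclidean speed, the rates match up to conditioning factors [DR26]. These lower bounds do not require the concept to be a martingale.

**Geometry and Adaptation.** For fixed concepts, mirror descent is nearly optimal in great generality [SST11], and linearly preconditioned gradient methods can be polynomially worse [LD19]. Under martingale drift, we find that linear preconditioning always suffices. The factorization norm plays a comparable role in differential privacy [ENU20].

Our upper bounds for known geometry use the standard squared-distance argument [CLW96], and Lemma 1 is a known optimality condition for ellipsoids (see [TJ89]). Algorithm 1 draws on adaptive step sizes [KY95], hypergradients [BCM+18], and learning a preconditioner through regret bounds [KBT19].

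## 3 Preliminaries

Let $\mathcal X,\mathcal S\subset\mathbb R^d$ be compact, convex, symmetric sets with nonempty interior. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_{\mathcal S}$ for the norm with unit ball $\mathcal S$. As in [ZZ17],
$$y_t=x_t^\top w_{t-1}+\epsilon_t,\qquad w_t=w_{t-1}+s_t .$$
We take $w_0=0$ and place no bound on $w_t$.

A stream is *admissible* if there are $\sigma$-fields $\mathcal F_{t-1}\subseteq\mathcal F_t^-\subseteq\mathcal F_t$ such that:

- $x_t\in\mathcal X$ is $\mathcal F_{t-1}$-measurable;
- $\epsilon_t$ is $\mathcal F_t^-$-measurable, $\mathbb E[\epsilon_t\mid\mathcal F_{t-1}]=0$, and $\mathbb E[\epsilon_t^2\mid\mathcal F_{t-1}]\le\sigma^2$;
- $s_t$ is $\mathcal F_t$-measurable, $\mathbb E[s_t\mid\mathcal F_t^-]=0$, and $\mathbb E[\|s_t\|_{\mathcal S}^2\mid\mathcal F_t^-]\le1$.

The features may therefore depend on the whole past, including the concept. The drift is centered even given the current noise.

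A learner, possibly randomized, outputs $\hat y_t$ after seeing $x_t$ and before seeing $y_t$. Its error and the minimax error are
$$L_T=\frac1T\sum_{t=1}^T\mathbb E\,(\hat y_t-x_t^\top w_{t-1})^2,\qquad V_T=\inf_{\text{learners}}\ \sup_{\text{admissible streams}}L_T .$$

We use DFOP in the form analyzed in the proof of Theorem 2 of [ZZ17]. With $\mu\in(0,1)$, $\lambda=1-\mu$, $R_0\succ0$ and $\hat w_0=0$, it is
$$R_t=\lambda R_{t-1}+\mu x_tx_t^\top,\qquad \hat w_t=\hat w_{t-1}+\mu R_t^{-1}x_t\,(y_t-x_t^\top\hat w_{t-1}).$$
Its prediction is $x_t^\top\hat w_{t-1}$. A stream is *$K$-excited* if almost surely $\|R_t^{-1}\|\le K$ for all $t$. Finally, put
$$x^*=\max_{x\in\mathcal X}\|x\|,\qquad \gamma=\max_{x\in\mathcal X,\ s\in\mathcal S}x^\top s .$$

## 4 Limits of Distribution-Free One-Pass Learning

**Definition 1** (factorization norm).
$$g=\min_{A\succ0}\ \max_{x\in\mathcal X}(x^\top Ax)^{1/2}\cdot\max_{s\in\mathcal S}(s^\top A^{-1}s)^{1/2}.$$
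Let $A_*$ be a minimizer, scaled so that $\max_{x\in\mathcal X}x^\top A_*x=1$.

This is the norm usually called $\gamma_2$, applied to the kernel $(x,s)\mapsto x^\top s$. Cauchy–Schwarz and John's theorem give
$$\gamma\le g\le\gamma\sqrt d .$$
If $\mathcal S$ is the ball of radius $\gamma$ in a normed space $E$ and $\mathcal X$ is the dual unit ball, then $g/\gamma$ is the Banach–Mazur distance from $E$ to $\ell_2^d$.

We also use the steady-state prediction error of the scalar Kalman filter,
$$\Lambda(g,\sigma)=\tfrac12\Big(g^2+g\sqrt{g^2+4\sigma^2}\Big)\le\sigma g+g^2 .$$

### 4.1 Algorithms

When $\mathcal S$ and $\sigma$ are known, we use preconditioned LMS started at zero:
$$\hat y_t=x_t^\top\hat w_{t-1},\qquad \hat w_t=\hat w_{t-1}+\eta A_*x_t(y_t-\hat y_t),\qquad \eta=\frac{g^2}{\Lambda(g,\sigma)}\le1. \tag{1}$$

When they are unknown, Algorithm 1 learns the gain matrix within the compact convex set
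$$\mathcal A=\{A\succeq0:\ x^\top Ax\le1\text{ for all }x\in\mathcal X\}.$$
Below, $\Pi_{\mathcal A}$ is projection in the Frobenius norm.

> **Algorithm 1: DFOP with a learned gain**
>
> **Input:** $\mathcal X$, $\mu$, $R_0$. Run DFOP in the background on every item. Set $A_1=0$.
>
> **For** blocks $j=1,2,\dots$:
>
> 1. Set $u$ to the current DFOP estimate. Set $G=0\in\mathbb R^d$ and $W=0\in\mathbb R^{d\times d}$.
> 2. In each of the next $\lceil j^{1/6}\rceil$ rounds, predict $\hat y_t=x_t^\top(u+A_jG)$. With $r_t=y_t-\hat y_t$, update $G\leftarrow G+r_tx_t$ and $W\leftarrow W+r_t^2x_tx_t^\top$.
> 3. Set $Z_j=GG^\top-W$ and $A_{j+1}=\Pi_{\mathcal A}(A_j+Z_j/j)$.

Each item is read once, and the state consists of $O(d^2)$ numbers. When $\mathcal X$ is a Euclidean ball, the projection clips eigenvalues. We make no claim about its cost for general $\mathcal X$.

### 4.2 Minimax Bounds

The substitution $x\mapsto A_*^{1/2}x$, $w\mapsto A_*^{-1/2}w$ preserves all labels. In these *normal coordinates*, $\max_{\mathcal X}\|x\|=1$ and $\max_{\mathcal S}\|s\|=g$. The first lemma supplies the distributions used in the hard streams.

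**Lemma 1.** *The minimum in Definition 1 is attained. In normal coordinates, there are finitely supported distributions $\pi$ on $\{x\in\mathcal X:\|x\|=1\}$ and $\nu$ on $\{v\in\mathcal S:\|v\|=g\}$ such that*
$$\mathbb E_\nu\, vv^\top=g^2\Sigma,\qquad\text{where }\Sigma=\mathbb E_\pi\, xx^\top .$$

The matrix $\Sigma$ may be badly conditioned, and the posterior covariance $C$ need not concentrate. We therefore measure uncertainty by a potential that caps the contribution of each eigenvalue. For $c>0$ and $C\succeq0$, let
$$\Phi(C)=\operatorname{tr}f(C),\qquad f(p)=\frac c2-\frac{(c-p)_+^2}{2c}.$$
Then $\Phi(0)=0$ and $0\le\Phi\le dc/2$.

**Lemma 2.** *Let $C\succeq0$.*

*(a) For every $v$,*
$$\Phi(C+vv^\top)-\Phi(C)\ge\max\Big\{0,\ \|v\|^2-\frac{v^\top Cv}{c}-\frac{\|v\|^4}{2c}\Big\}.$$

*(b) Let $\|x\|\le1$ and $C'=C-Cxx^\top C/(\sigma^2+x^\top Cx)$, with $C'=C$ if the denominator vanishes. Then*
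$$\Phi(C)-\Phi(C')\le D:=\min\Big\{\frac c2,\ \frac{4c^2}{27\sigma^2}\Big\},$$
*where $D=c/2$ if $\sigma=0$.*

By (b), one label removes only a limited amount of potential. By (a), the drift keeps adding potential unless the posterior variance is large in the drift directions. By Lemma 1, that variance is proportional on average to the error on a fresh feature. This leads to the main theorem.

**Theorem 1.** *For all $\mathcal X,\mathcal S$, all $\sigma\ge0$ and all $T\ge1$,*
$$\max\Big\{\sigma g-\frac{g^2}2-\frac{9d\sigma^2}{8T},\ \ g^2\Big(\frac12-\sqrt{\frac dT}\Big)\Big\}\ \le\ V_T\ \le\ \Lambda(g,\sigma).$$
*The upper bound is achieved by (1). The lower bounds hold on streams with i.i.d. features, i.i.d. sub-Gaussian drift and Gaussian noise, all mutually independent.*

*Moreover, for every $\varepsilon>0$ there is an admissible stream with sub-Gaussian drift and noise on which every learner has*
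$$\liminf_{T\to\infty} L_T\ge\max\{\sigma g-g^2/2,\ g^2/2\}-\varepsilon ,$$
*and which is $K$-excited for every $\mu$, with a finite $K$ that stays bounded as $\mu\to0$.*

**Remark.** As $T\to\infty$, the two sides differ by a factor of at most 4, because $\sigma g+g^2=(\sigma g-g^2/2)+3(g^2/2)$. Their ratio tends to 1 as $g/\sigma\to0$. In that limit, unlimited storage and repeated scans of past data do not improve even the leading constant.

The model also makes sense in an infinite-dimensional real Banach space $E$. There the features lie in the dual unit ball, and the drift has conditional mean square norm at most $\gamma^2$.

**Corollary 1.** *For any $\gamma>0$ and $\sigma\ge0$, we have $\sup_TV_T<\infty$ if and only if $E$ is isomorphic to a Hilbert space.*

For classification, an item is an $\mathcal F_{t-1}$-measurable pair $(x_t,b_t)\in\mathcal X\times\mathbb R$ with $|x_t^\top w_{t-1}-b_t|\ge\rho>0$. The learner sees the pair and predicts $y_t=\operatorname{sign}(x_t^\top w_{t-1}-b_t)$. The drift is as before. Let $M_T$ be the minimax expected fraction of mistakes in $T$ rounds.

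**Theorem 2.** *For all $\mathcal X,\mathcal S,\rho$ and $T$,*
$$\frac1{26}\Big(\min\Big\{1,\frac{g^2}{\rho^2}\Big\}-\frac{3d}T\Big)\le M_T\le\min\Big\{1,\frac{g^2}{\rho^2}\Big\}.$$
*The upper bound is achieved by the Perceptron in normal coordinates.*

### 4.3 Guarantees without Knowledge of the Drift

We now compare DFOP with these limits.

**Theorem 3.** *(a) For every $\gamma'\in(0,\gamma)$ there is an admissible stream, with features cycling through a basis and with Gaussian drift and noise, on which*
$$\liminf_{T\to\infty}L_T\ge\Lambda(\gamma'\sqrt d,\sigma)$$
*for DFOP with any $\mu$ and $R_0$. The same holds for every learner that predicts with a minimizer of $\sum_{k<t}\alpha_{t,k}(y_k-x_k^\top w)^2$, where the weights are deterministic, nonnegative, and positive on the last $d$ items.*

*(b) On every admissible $K$-excited stream with $\mu K{x^*}^2<1$, DFOP satisfies*
$$\limsup_{T\to\infty}L_T\le\frac{\gamma^2/\mu+d\sigma^2\ln(1/\lambda)}{1-\mu K{x^*}^2}.$$

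**Remark.** Part (a) covers sliding windows of length at least $d$, and the generalized DFOP of [ZZ17] with predetermined discounts. Since $\Lambda(g,\sigma)/g$ increases with $g$, all these methods lose a factor of at least $\gamma\sqrt d/g$ in the worst case. Without noise, they lose at least the square of this factor.

For $\mu=\gamma/(\sigma\sqrt d)$, part (b) gives $(2+o(1))\sigma\gamma\sqrt d$ as $\mu$ and $\mu K{x^*}^2$ tend to zero. In this regime, the best possible worst-case improvement over DFOP therefore lies between $\gamma\sqrt d/g$ and twice that.

**Theorem 4.** *Suppose the stream is admissible for some $\mathcal S$ and $\sigma$, is $K$-excited, and satisfies $\sup_t\mathbb E(\epsilon_t^4+\|s_t\|^4)\le m_4<\infty$. Then Algorithm 1 has*
$$L_T\le\Lambda(g,\sigma)+O(T^{-1/7}).$$
*The implied constant depends only on $\mathcal X,\mathcal S,\sigma,\mu,R_0,K$ and $m_4$.*

The limit depends on neither $K$ nor $\mu$, and the algorithm is not given $\mathcal S$, $\sigma$, $K$ or $m_4$.

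**Remark.** Excitation cannot simply be dropped from Theorem 4, for any algorithm. Let $\sigma=0$ and let $\mathcal X$ be the $\ell_1$ ball. For $v\in\{\pm1\}^d$, let $\mathcal S_v$ be the convex hull of $\pm v$ and the Euclidean unit ball. The choice $A=(vv^\top+I)/2$ shows that $\Lambda=g^2\le2$.

Now draw $v$ uniformly and set $s_t=\xi_tv$, with independent standard normal $\xi_t$. Present $x_t=0$ for $T-d$ rounds, and then the $d$ coordinate vectors. When coordinate $i$ appears, $v_i$ is independent of the $\xi_t$ and of everything observed. That round therefore costs at least $T-d$. Hence every learner that is not told $v$ has $L_T\ge d(1-d/T)$ for some $v$.

## 5 Comparisons

The table evaluates the results for several geometries, with $1/p+1/q=1$. For slow drift, the long-run minimax error is asymptotic to $\sigma\gamma$ times the third column.

| Feature ball | Drift ball, scaled by $\gamma$ | $g/\gamma$ | DFOP loses at least |
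|---|---|---|---|
| $\ell_2$ | $\ell_2$ | $1$ | $\sqrt d$ |
| $\ell_q$ | $\ell_p$ | $d^{\lvert 1/2-1/p\rvert}$ | $d^{\min\{1/p,1/q\}}$ |
| $\ell_\infty$ | $\ell_1$ | $\sqrt d$ | $1$ |
| $\ell_1$ | $\ell_\infty$ | $\sqrt d$ | $1$ |
| $\ell_1$ | hull of $\pm(0,\dots,0,1,\dots,1)$ | $\sim(\ln d)/\pi$ | $\sim\pi\sqrt d/\ln d$ |

The first four values are classical Banach–Mazur distances [TJ89]. The last is the factorization norm of the triangular all-ones matrix [Mat93]. It describes a function on $d$ ordered points, where each drift step shifts all values beyond some point.

The third row is the geometry of Winnow, where learning a fixed concept costs only a factor $\log d$. Under martingale drift, the long-run minimax mistake rate is of order $\min\{1,d\gamma^2/\rho^2\}$. For regression in this geometry, DFOP is within a factor $2+o(1)$ of optimal in the regime described after Theorem 3.

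## 6 Conclusion

For an unconstrained linear concept with martingale drift, the factorization norm $g$ determines the long-run distribution-free error of regression and margin classification up to absolute constants. For slow drift it also gives the leading constant in regression. Scalar forgetting pays for $\gamma\sqrt d$ in place of $g$, and a learned gain matrix removes this loss on excited streams with bounded fourth moments.

The exact constant for noiseless regression in general geometry remains open: the long-run error lies between $g^2/2$ and $g^2$. The best rate of convergence in Theorem 4 is also open.

## Appendix

For the learner under discussion, write $\delta_t=x_t^\top w_{t-1}-\hat y_t$ and $r_t=\delta_t+\epsilon_t$. For the deterministic algorithms above, $\delta_t$ is $\mathcal F_{t-1}$-measurable, so
$$\mathbb E\,r_t\delta_t=\mathbb E\,\delta_t^2,\qquad \mathbb E\,r_t^2\le\mathbb E\,\delta_t^2+\sigma^2. \tag{2}$$
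The number $\Lambda=\Lambda(g,\sigma)$ solves $\Lambda^2=g^2(\Lambda+\sigma^2)$. With $\eta=g^2/\Lambda$, this is equivalent to
$$g^2+\eta^2\sigma^2=(2\eta-\eta^2)\Lambda. \tag{3}$$

### A Proof of Theorem 1

#### A.1 Proof of Lemma 1

By scaling, $g^2$ is the infimum of $\max_{\mathcal S}s^\top A^{-1}s$ over positive definite $A\in\mathcal A$. The set $\mathcal A$ is compact because $\mathcal X$ contains a ball. The objective tends to infinity near singular matrices because $\mathcal S$ contains a ball. Hence the minimum is attained.

In normal coordinates, consider the compact convex sets
$$\operatorname{conv}\{xx^\top:x\in\mathcal X,\ \|x\|=1\},\qquad \operatorname{conv}\{vv^\top/g^2:v\in\mathcal S,\ \|v\|=g\}.$$
A common point gives $\pi$ and $\nu$, so suppose the sets are disjoint. Then a symmetric matrix $H$ separates them strictly. All their elements have trace one. After subtracting a multiple of $I$ from $H$, we therefore have $x^\top Hx<0<v^\top Hv$ at all the contact points $x$ and $v$ above.

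By compactness, these inequalities hold with a uniform gap near the contact points. Away from the contact points, $\|x\|$ and $\|v\|$ are bounded away from $1$ and $g$. Since $(I+\tau H)^{-1}=I-\tau H+O(\tau^2)$, for small $\tau>0$ we obtain
$$\max_{\mathcal X}x^\top(I+\tau H)x<1,\qquad \max_{\mathcal S}v^\top(I+\tau H)^{-1}v<g^2 .$$
This contradicts the definition of $g$. ∎

#### A.2 Proof of Lemma 2

In the Frobenius norm,
$$\Phi(C)=\frac{dc}2-\frac1{2c}\operatorname{dist}\big(C,\{Y:Y\succeq cI\}\big)^2 .$$
Half the squared distance to a closed convex set has a 1-Lipschitz gradient. Hence $\nabla\Phi(C)=(I-C/c)_+$, and this gradient is $1/c$-Lipschitz.

(a) The gradient is positive semidefinite, so the increment is nonnegative. The Lipschitz property gives
$$\Phi(C+vv^\top)-\Phi(C)\ge v^\top(I-C/c)_+v-\frac{\|v\|^4}{2c}.$$
Now use $(I-C/c)_+\succeq I-C/c$.

(b) We have $0\preceq C'\preceq C$, and the difference has rank at most one. With eigenvalues in decreasing order, interlacing shows that the $i$-th eigenvalue of $C'$ is at least the $(i+1)$-th eigenvalue of $C$. Since $f$ is nondecreasing with values in $[0,c/2]$, we get $\Phi(C)-\Phi(C')\le c/2$.

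For $\sigma>0$, define
$$C(\tau)=C-\frac{\tau\,Cxx^\top C}{1+\tau x^\top Cx},\qquad 0\le\tau\le\sigma^{-2}.$$
This path of positive semidefinite matrices joins $C$ to $C'$. Its derivative is $-C(\tau)xx^\top C(\tau)$. Therefore
$$-\frac{d}{d\tau}\Phi(C(\tau))=x^\top C(\tau)\big(I-C(\tau)/c\big)_+C(\tau)\,x\le\max_{p\ge0}p^2(1-p/c)_+=\frac{4c^2}{27}.$$
Integrating over $\tau$ completes the proof. ∎

#### A.3 Proof of Theorem 1

We work in normal coordinates.

*Upper bound.* Let $e_t=w_t-\hat w_t=e_{t-1}-\eta r_tx_t+s_t$. The drift is centered given $\mathcal F_t^-$, and $\|s_t\|\le g\|s_t\|_{\mathcal S}$. By (2),
$$\mathbb E\|e_t\|^2\le\mathbb E\|e_{t-1}\|^2-(2\eta-\eta^2)\,\mathbb E\delta_t^2+\eta^2\sigma^2+g^2 .$$
Summing from $e_0=0$ and using (3) gives $L_T\le\Lambda$.

*The hard stream.* Fix $\theta\in(0,1]$. Draw all of the following independently:

- $x_t$ has law $\pi$ with probability $\theta$, and is zero otherwise;
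- $\epsilon_t\sim N(0,\sigma^2)$;
- $v_t\sim\nu$ and $\xi_t\sim N(0,1)$.

Set $s_t=\xi_tv_t$. This stream is admissible, and its drift is sub-Gaussian.

Reveal all the $x_t$ and $v_t$ to the learner, which can only help it. Given these vectors, the model is linear and Gaussian. The covariance $C_t$ of $w_{t-1}$ given the earlier labels obeys the Kalman recursion
$$C_1=0,\qquad C_{t+1}=C_t'+v_tv_t^\top,$$
where $C_t'$ is the update in Lemma 2(b) with $x=x_t$. In particular, $C_t$ is independent of $x_t$, and $C_t'$ is independent of $v_t$.

Put $\ell_t=\mathbb E\operatorname{tr}(\Sigma C_t)$. The mean squared error of any prediction is at least the posterior variance, so
$$\mathbb E\delta_t^2\ge\mathbb E\,x_t^\top C_tx_t=\theta\ell_t .$$

*The potential.* By Lemma 1,
$$\mathbb E\,v_t^\top C_t'v_t=g^2\,\mathbb E\operatorname{tr}(\Sigma C_t')\le g^2\ell_t .$$
Since $C_t'=C_t$ when $x_t=0$, Lemma 2 gives
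$$\mathbb E\Phi(C_{t+1})-\mathbb E\Phi(C_t)\ge g^2-\frac{g^2\ell_t}{c}-\frac{g^4}{2c}-\theta D. \tag{4}$$
The left sides sum to at most $dc/2$. Rearranging,
$$L_T\ge\theta\Big(c-\frac{g^2}2-\frac{\theta cD}{g^2}-\frac{dc^2}{2g^2T}\Big). \tag{5}$$

For $\sigma>0$, take $\theta=1$ and $c=3\sigma g/2$. Then $cD/g^2\le4c^3/(27\sigma^2g^2)=\sigma g/2$, and (5) gives the first lower bound. That bound is trivial when $\sigma=0$.

For any $\sigma\ge0$, take $c=g^2/\theta$ and use $D\le c/2$. Then (5) gives
$$L_T\ge\frac{g^2}2\Big(1-\theta-\frac d{\theta T}\Big).$$
The choice $\theta=\sqrt{d/T}$ yields the second lower bound when $T\ge d$. That bound is trivial when $T<d$.

*Excited streams.* After every $m$ rounds, insert $d$ rounds with zero drift whose features form a fixed basis $a_1,\dots,a_d\in\mathcal X$. Each inserted round lowers $\Phi$ by at most $D$, and (4) still holds in the other rounds. Counting errors only in those other rounds gives
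$$\liminf_{T\to\infty}L_T\ge\frac{m\theta}{m+d}\Big(c-\frac{g^2}2-\frac{(\theta+d/m)\,cD}{g^2}\Big).$$
Use whichever of the two parameter choices gives the larger bound, with a small fixed $\theta$ in the second. Then take $m$ large. This proves the stated limit.

It remains to bound $K$. The following computation holds in any coordinates. Let $n=m+d$ and choose $\beta>0$ with $\sum_ia_ia_i^\top\succeq\beta I$. Any $n$ consecutive rounds contain the whole basis, so
$$R_t\succeq\lambda^nR_{t-n}+\mu\lambda^n\beta I\qquad(t\ge n).$$
Also $R_t\succeq\lambda^nR_0$ for $t<n$. Induction, with $1-\lambda^n\le n\mu$, gives
$$\|R_t^{-1}\|\le\lambda^{-n}\max\{\|R_0^{-1}\|,\ n/\beta\}. \tag{6}$$
This is finite for every $\mu$ and stays bounded as $\mu\to0$. ∎

#### A.4 Proof of Corollary 1

If $E$ is isomorphic to a Hilbert space, the upper bound in A.3 applies in the equivalent Hilbert norm.

Conversely, let $F\subseteq E$ have finite dimension. Use the hard stream for $F$, extending its finitely many features to $E$ by the Hahn–Banach theorem. Theorem 1 gives $\sup_TV_T\ge\gamma^2d_F^2/2$, where $d_F$ is the Banach–Mazur distance from $F$ to Euclidean space. A Banach space with $\sup_Fd_F<\infty$ is isomorphic to a Hilbert space [Joi66]. ∎

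### B Proof of Theorem 2

Dividing $w_t$, $b_t$ and $\mathcal S$ by $\rho$, we may assume $\rho=1$. We work in normal coordinates.

*Upper bound.* Start at $\hat w=0$ and predict $\operatorname{sign}(x_t^\top\hat w-b_t)$. After a mistake, add $y_tx_t$ to $\hat w$. On a mistake we have $y_tx_t^\top(w_{t-1}-\hat w)\ge1$, so the update lowers $\|w_{t-1}-\hat w\|^2$ by at least 1. Each drift step raises the expected squared distance by at most $g^2$. Hence the expected number of mistakes is at most $g^2T$.

*Lower bound.* Let $\kappa=\min\{1,g\}$. Use the drift of A.3 with $v_t$ rescaled to length $\kappa$, so that $\mathbb E\,v_tv_t^\top=\kappa^2\Sigma$.

An observer learns $v_t$ after each round, together with the measurements specified below. Let $N(\bar w_t,C_t)$ be its posterior for $w_{t-1}$ at the start of round $t$. Call the round *active* if $\operatorname{tr}(\Sigma C_t)\ge1$.

- In an inactive round, present the item $(0,1)$ and make no measurement.
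- In an active round, take the first $a$ in the support of $\pi$ with $a^\top C_ta\ge1$, and put $\zeta=a^\top(w_{t-1}-\bar w_t)$. Present $(a,a^\top\bar w_t)$ if $|\zeta|\ge1$, and $(0,1)$ otherwise. In both cases, reveal $\zeta$ to the observer after the prediction.

Every item has margin at least 1. The measured directions depend only on earlier $v_k$. The posterior is therefore Gaussian, and it follows the Kalman recursion with $\sigma=0$. All earlier items and labels are functions of the observer's information.

In an active round, $\zeta$ is conditionally a centered Gaussian with variance at least 1. Thus $|\zeta|\ge1$ with probability at least $0.317$. Given this event and the presented item, the label $\operatorname{sign}\zeta$ is uniform. So every learner errs in an active round with probability at least $0.158$.

Apply Lemma 2 with $c=3$. In an inactive round, the conditional expected increase of $\Phi$ is at least
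$$\kappa^2-\kappa^2/3-\kappa^4/6\ge\kappa^2/2 .$$
In an active round, $\Phi$ falls by at most $3/2$. If $n$ is the expected number of active rounds, then
$$\frac{(T-n)\kappa^2}2-\frac{3n}2\le\frac{3d}2 .$$
Hence $4n\ge(3+\kappa^2)n\ge T\kappa^2-3d$. The bound follows because $0.158/4>1/26$. ∎

### C Proof of Theorem 3

*Part (a).* Choose $v\in\mathcal S$ with $\max_{\mathcal X}x^\top v=\gamma$. The hyperplane $\{x:x^\top v=\gamma'\}$ meets the interior of $\mathcal X$ and misses the origin. It therefore contains a basis $a_1,\dots,a_d\in\mathcal X$. Cycle through this basis, and take independent $s_t\sim N(0,vv^\top)$ and $\epsilon_t\sim N(0,\sigma^2)$.

The weighted objective separates in the coordinates $a_i^\top w$. For $t>d$, the prediction in round $t$ is thus a function of $y_{t-d},y_{t-2d},\dots$ alone. These labels are noisy observations of a scalar Gaussian random walk with step variance $d\gamma'^2$. The target is the next value of that walk.

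The error is therefore at least the Kalman prediction variance, which evolves by
$$p\mapsto\frac{p\sigma^2}{p+\sigma^2}+d\gamma'^2 ,$$
with the fraction read as zero when $\sigma=0$. This map is continuous, nondecreasing and bounded. Its iterates converge to its unique fixed point, $\Lambda(\gamma'\sqrt d,\sigma)$.

DFOP also has an initialization term. If $w_t^{\rm LS}$ is the exact exponentially weighted minimizer, then
$$\hat w_t-w_t^{\rm LS}=-\lambda^tR_t^{-1}R_0\,w_t^{\rm LS}.$$
Here $R_t^{-1}$ is bounded as in (6), and $\mathbb E\|w_t^{\rm LS}\|^2=O(t)$. The difference tends to zero in mean square, so the lower bound also holds for DFOP.

*Part (b).* Put
$$e_t=w_t-\hat w_t,\qquad U_t=e_t^\top R_te_t,\qquad h_t=\mu x_t^\top R_t^{-1}x_t\in[0,1).$$
Then $e_t=e_t'+s_t$, where $e_t'=e_{t-1}-\mu R_t^{-1}x_tr_t$. Expanding the square gives the standard identity
$$e_t'^\top R_te_t'=\lambda U_{t-1}+\mu\epsilon_t^2-\mu(1-h_t)r_t^2. \tag{7}$$
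Also $s^\top R_ts\le\lambda^ts^\top R_0s+\gamma^2\|s\|_{\mathcal S}^2$ for every $s$. Since $h_t$ is $\mathcal F_{t-1}$-measurable, taking expectations gives
$$\mathbb EU_t\le\mathbb EU_{t-1}-\mu\,\mathbb E[(1-h_t)\delta_t^2]+\mu\sigma^2\,\mathbb Eh_t+\gamma^2+O(\lambda^t). \tag{8}$$

Next, $\det(\lambda R_{t-1})=(1-h_t)\det R_t$, and $R_t$ is bounded above. Hence
$$\sum_{t\le T}h_t\le-\sum_{t\le T}\ln(1-h_t)\le dT\ln(1/\lambda)+O(1).$$
Summing (8) and using $h_t\le\mu K{x^*}^2$ proves the claim. ∎

### D Proof of Theorem 4

All implied constants depend only on the quantities listed in the theorem.

*Step 1: the background estimate has bounded error.* For the background copy of DFOP, (7) gives
$$\sqrt{U_t}\le\sqrt\lambda\,\sqrt{U_{t-1}}+\sqrt\mu\,|\epsilon_t|+(\|R_0\|+{x^*}^2)^{1/2}\|s_t\| .$$
Minkowski's inequality in $L^4$ shows that $\mathbb EU_t^2=O(1)$. Since $\|e_t\|^2\le KU_t$,
$$\sup_t\mathbb E\|e_t\|^4=O(1). \tag{9}$$

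From now on, $\delta_t$ and $r_t$ refer to Algorithm 1. Suppose round $T$ lies in block $m$. Truncate that block at $T$ and define $Z_m$ accordingly.

Fix a block $j\le m$ with rounds $t_0+1,\dots,t_1$ and length $N\le\lceil j^{1/6}\rceil$. Sums over $t$ range over this block. Let $G_{t-1}$ be the value of $G$ before round $t$, and let $G$ and $W$ denote the final values. Expanding $G^\top A_jG$ gives
$$\sum_tr_tx_t^\top A_jG_{t-1}=\tfrac12\big(G^\top A_jG-\langle A_j,W\rangle\big)=\tfrac12\langle A_j,Z_j\rangle. \tag{10}$$

*Step 2: the size of $Z_j$.* Let $z_t=y_t-x_t^\top u=r_t+x_t^\top A_jG_{t-1}$. Since $A_j\in\mathcal A$, (10) implies $\sum r_tz_t\ge\frac12\sum r_t^2$. By Cauchy–Schwarz, $\sum r_t^2\le4\sum z_t^2$. Therefore
$$\|Z_j\|_F\le\|G\|^2+\operatorname{tr}W\le8N{x^*}^2\sum_tz_t^2 .$$
Now $z_t=x_t^\top(e_{t_0}+w_{t-1}-w_{t_0})+\epsilon_t$. Burkholder's inequality gives $\mathbb E\|w_{t-1}-w_{t_0}\|^4=O(N^2)$. With (9), this yields $\mathbb Ez_t^4=O(N^2)$. Hence
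$$\mathbb E\|Z_j\|_F^2=O(N^6)=O(j). \tag{11}$$
These bounds also justify the expectations below.

*Step 3: replacing the moving concept by its endpoint.* Put $\Delta=w_{t_1}-u$. The vector $r_tx_t$ is $\mathcal F_t^-$-measurable, and $w_{t_1}-w_{t-1}$ is centered given $\mathcal F_t^-$. Thus
$$\mathbb E\,r_tx_t^\top(w_{t-1}-u)=\mathbb E\,r_tx_t^\top\Delta .$$
By (2) and (10),
$$2\sum_t\mathbb E\delta_t^2=\mathbb E\big[2G^\top\Delta-\langle A_j,Z_j\rangle\big].$$

Let $B=\eta A_*$, which belongs to $\mathcal A$. Then
$$2G^\top\Delta\le\Delta^\top B^{-1}\Delta+G^\top BG=\Delta^\top B^{-1}\Delta+\langle B,W\rangle+\langle B,Z_j\rangle .$$
We have $\Delta=e_{t_0}+\sum_ts_t$. Orthogonality of martingale increments and (9) give $\mathbb E\,\Delta^\top B^{-1}\Delta\le Ng^2/\eta+O(1)$. Also $\langle B,W\rangle\le\eta\sum r_t^2$. Using (2) again,
$$(2-\eta)\sum_t\mathbb E\delta_t^2\le N\Big(\frac{g^2}\eta+\eta\sigma^2\Big)+\mathbb E\langle B-A_j,Z_j\rangle+O(1). \tag{12}$$

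*Step 4: learning the gain.* Projection onto $\mathcal A$ is nonexpansive, so
$$\langle B-A_j,Z_j\rangle\le\frac j2\big(\|A_j-B\|_F^2-\|A_{j+1}-B\|_F^2\big)+\frac{\|Z_j\|_F^2}{2j}.$$
For $j=m$, we define $A_{m+1}$ using the truncated $Z_m$. Summing and applying (11),
$$\sum_{j\le m}\mathbb E\langle B-A_j,Z_j\rangle\le\frac m2\operatorname{diam}(\mathcal A)^2+O(m)=O(m).$$

Now sum (12) over the blocks and apply (3). This gives $L_T\le\Lambda+O(m/T)$. Finally, $T\ge\sum_{j<m}j^{1/6}$, so $m=O(T^{6/7})$. ∎
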